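# The Information Cost of Bias Learning in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives $m$ examples from each of $n$ related tasks pays for not knowing the prior from which the tasks are drawn. For smooth identifiable models, Baxter showed that the cumulative loss per task is asymptotically $\frac12(a+b/n)\log m$, where $a$ and $b$ count the task-specific and the shared parameters. These counts are wrong for networks with redundant units.

We prove that the law itself holds for every tame model. This class contains ReLU and attention networks of any depth, with any division into shared and task-specific weights. The constant $a$ is the cost under the true prior, and $b$ is a rational number that is reached exactly after finitely many tasks. Almost surely, each later task costs the same, to leading order, as it would if the prior were known.

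For deep features with Gaussian output weights, we also determine the cost when $n$ and $m$ grow together at any relative rate. It is piecewise linear in $(\log n,\log m)$ when $n$ exceeds a constant multiple of $\log m$, and piecewise linear in $(n,\log m)$ otherwise. In the first regime we identify the region occupied by the posterior on priors.

## 1 Introduction

Baxter [2, 3] modelled an environment of related tasks by an objective prior, known to the learner only as a member of some family. His aim was to replace upper bounds on the benefit of multiple tasks by an exact formula. If each task has $a$ parameters of its own and $b$ further parameters are shared, he found the cumulative loss per task to be

$$\frac12\Big(a+\frac bn\Big)\log m+o(\log m). \tag{1}$$

A learner who knows the prior pays $\frac a2\log m$. So the bias is paid for once, and its price is divided among the tasks.

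The derivation requires Hellinger distance to be locally comparable to Euclidean distance between parameters. This fails as soon as a network has more units than its environment needs, because a continuum of weights then computes the same function. Such models are called *singular*. Their loss is still governed by a local dimension, but it is no longer a parameter count. It depends on the tasks drawn, and need not be affine in $n$. With few tasks, the posterior may prefer a cheap representation that is slightly inefficient for each task. As tasks accumulate it moves to more expensive and more efficient ones, and it is not evident that this process ends.

Our first result is that it does end. Let $a(\theta)$ be the local dimension of a task $\theta$ under the true prior. For every tame model and every true prior there is a rational number $b$ such that

$$\dim_{P_{\Theta^n}}(\theta_1,\dots,\theta_n)=\sum_{i=1}^n a(\theta_i)+b \tag{2}$$

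with probability at least $1-Ce^{-cn}$. No identifiability, differentiability or task diversity is assumed. Examples show that the exceptional probability cannot be removed, and that (2) can fail without tameness.

Formula (1) holds $n$ fixed. Baxter closed [2] by asking how the posterior on priors behaves as a function of both $n$ and $m$. Our second result addresses this for his main example, a shared representation followed by a linear output, with Gaussian output weights and noise. The representation may be an arbitrary singular network. For $n\ge C\log m$, the total cost of not knowing the prior is

$$\Lambda(\log n,\log m)+O(\log\log nm), \tag{3}$$

where $\Lambda$ is piecewise linear with rational coefficients. This holds down to two examples per task. For $n=O(\log m)$ a different formula applies, in which a prior with the right features but the wrong task distribution can be the cheaper choice.

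Section 2 defines the models and discusses earlier work. Section 3 presents (2), and section 4 presents the joint asymptotics. The longer proofs follow the conclusion, in sections 6 and 7.

### 1.1 Notation

We follow the three levels of [2]. Observations lie in $Z$, a task $\theta\in\Theta$ determines a law $P_{Z|\theta}$, a prior $\pi\in\Pi$ determines a law $P_{\Theta|\pi}$, and $P_\Pi$ is the hyper-prior. The true prior is $\pi^*$. Mixing over $P_\Pi$ gives the learner's law $P_{\Theta^n}$ for $n$ tasks and its law $P_{Z^{(n,m)}}$ for $m$ examples of each.

We write $D_K$ for Kullback–Leibler divergence and $\Delta_H(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *affinity* $1-\Delta_H/2$ is multiplicative over products. The divergences between $P_{Z|\theta}$ and $P_{Z|\theta'}$ are $\Delta_K(\theta,\theta')$ and $\Delta_H(\theta,\theta')$. Tuples of tasks are compared through their product laws, and $B_\varepsilon$ is a ball of radius $\varepsilon$ for $\Delta_H^{1/2}$. Put

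$$\operatorname{ord}f=\lim_{\varepsilon\to0}\frac{\log f(\varepsilon)}{\log\varepsilon},\qquad \dim_P(\theta)=\operatorname{ord}P(B_\varepsilon(\theta)),$$

with $\operatorname{ord}f=\infty$ if $f$ is eventually zero.

The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or Lebesgue measure, as appropriate. Positive constants $c,C$ may depend on the model and on $\pi^*$, and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2 The Model

Let $\Pi=[0,1]^p$, $U=[0,1]^q$ and $\Theta=\Pi\times U$. Other boxes would serve equally well. A task drawn from the prior $\pi$ is a pair $\theta=(\pi,u)$, so $\pi$ holds the shared weights and $u$ the task-specific ones. The density of $P_\Pi$ and the conditional density of $u$ given $\pi$ are assumed to lie between two positive constants.

On tasks $\theta^n=(\theta_1,\dots,\theta_n)$, the expected cumulative excess log loss of the Bayesian learner is

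$$L_m(\theta^n)=D_K\big(P_{Z^{(n,m)}|\theta^n}\,\|\,P_{Z^{(n,m)}}\big).$$

### 2.1 Tame models

Throughout, *subanalytic* means globally subanalytic [8]. These are the sets and functions that can be defined by first-order formulas from real polynomials and analytic functions restricted to compact boxes. The class is closed under composition, case distinctions, suprema and infima.

**Definition 1.** The model is *tame* if the following hold for all $\theta,\theta'$.

1. $\Delta_H^{1/2}(\theta,\theta')\le L|\theta-\theta'|$ and $\Delta_K(\theta,\theta')\le\alpha\Delta_H(\theta,\theta')$, for some constants $L$ and $\alpha$.
2. $\Delta_H(\theta,\theta')\asymp\int_{[0,1]^d}F_0(\theta,\theta',x)\,dx$, for some $d\ge0$ and some subanalytic $F_0$ with values in $[0,1]$.

Suppose $f_\theta(x)$ is bounded, subanalytic in $(\theta,x)$, and Lipschitz in $\theta$ uniformly in $x$. Let $x$ have density $\asymp1$ on a cube. Let the label be Gaussian with mean $f_\theta(x)$ and fixed variance, or binary with logit $f_\theta(x)$. Then

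$$\Delta_H\asymp\Delta_K\asymp\int(f_\theta-f_{\theta'})^2\,dx,$$

so the model is tame.

This covers every finite network built from affine maps, products, ReLU or analytic activations, max-pooling and softmax. The task-specific weights may form an output layer, a deep head, an adapter or a prompt.

### 2.2 Relationship to singular learning theory and hierarchical Bayes

For an analytic model and a fixed $\theta^n$, Watanabe's theory [18] identifies $\dim_{P_{\Theta^n}}(\theta^n)$ as twice a real log canonical threshold. It uses a separate resolution of singularities for each $n$ and $\theta^n$, and does not relate the resulting numbers to one another.

The closest singular precedent for (2) that we know is the formula of Aoyagi and Watanabe [1] for linear networks, applied to a multitask architecture in [10]. With $d$ inputs, $k$ hidden units and true rank $r$, it gives dimension $nr+k(d-r)$ once $n>k+d-r$. For smaller $n$ the dependence can be quadratic. For deep ReLU networks, Nagayasu and Watanabe [17] obtain upper bounds by switching off redundant units, a device we borrow in our examples.

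Information-theoretic treatments of meta-learning include asymptotics for regular models with one sample size growing at a time [13], and rate–distortion bounds [12]. Sharp minimax rates are known for a shared linear subspace of known rank [5]. The presence of both $\log n$ and $\log nm$ is familiar from information criteria for mixed-effects models [7], including linear models with redundant random effects [6]. Theorem 3 treats nonlinear, non-identifiable features, for which the cost need not be a single linear combination of these logarithms.

The passage from prior mass to cumulative loss is standard [9, 11], as is the observation that networks are definable in o-minimal structures [14].

## 3 Learning a Fixed Number of Tasks

Let $a(\theta)=\dim_{P_{\Theta|\pi^*}}(\theta)$ and $a=\mathbb E_{\Theta|\pi^*}\,a(\theta)$.

**Theorem 1.** *Consider a tame model and any $\pi^*\in\Pi$. The dimensions $a(\theta)$ and $\dim_{P_{\Theta^n}}(\theta^n)$ exist for all tasks in $\{\pi^*\}\times U$, and $a(\theta)$ takes finitely many rational values.*

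*There are a rational number $b\in[0,p]$ and constants $C,c>0$ with the following property. For every $n$, if $\theta_1,\dots,\theta_n$ are drawn independently from $P_{\Theta|\pi^*}$, then almost surely*

$$0\le\dim_{P_{\Theta^n}}(\theta^n)-\sum_{i=1}^na(\theta_i)\le b,$$

*and the right-hand inequality is an equality with probability at least $1-Ce^{-cn}$.*

**Proof.** This is proved in section 6. ∎

The number $b$ is constructed in (10), without reference to $n$. Informally, it is the dimension of the set of priors that, at resolution $\varepsilon$, give nearly every true task a fixed fraction of the mass that $\pi^*$ gives it.

**Corollary 2.** *For fixed $n$ and $m\to\infty$,*

$$\frac1n\mathbb E_{\Theta^n|\pi^*}L_m(\theta^n)=\frac12\Big(a+\frac{b_n}n\Big)\log m+o(\log m),\qquad b-Ce^{-cn}\le b_n\le b.$$

*Moreover, for almost every infinite sequence of tasks and all but finitely many $n$,*

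$$L_m(\theta^{n+1})-L_m(\theta^n)=\frac{a(\theta_{n+1})}2\log m+o(\log m). \tag{4}$$

**Proof.** Apply Lemma 6 of section 6 to the parameter $\omega=(\pi,u_1,\dots,u_n)$, with $N=m$. Its hypothesis holds for large $m$, since subadditivity of $\Delta_H$ bounds total variation by $C_n\sqrt m\,|\omega-\omega'|$. Part (a) gives

$$L_m(\theta^n)\le-\log P_{\Theta^n}\big(B_{m^{-1/2}}(\theta^n)\big)+n\alpha.$$

In part (b), take $\ell>p+nq$. The complement of the far set lies in a ball of radius $(2\ell'\log m/m)^{1/2}$, which gives a matching lower bound. Hence $L_m/\log m\to\frac12\dim_{P_{\Theta^n}}(\theta^n)$.

The Lipschitz condition makes the upper bound $O(\log m)$ uniformly in $\theta^n$. The first claim therefore follows from Theorem 1 by dominated convergence, and the second by the Borel–Cantelli lemma. ∎

By the chain rule, the left side of (4) is the loss on a new task after the previous $n$ have been seen. The right side is the loss of a learner who is told $\pi^*$. To leading order, learning to learn is complete after finitely many tasks.

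### 3.1 Examples

**A network wider than its environment.** Let $x$ be uniform on $[-1,1]^d$, and write $\tilde x=(x,1)$. Take

$$f_\theta(x)=\sum_{j=1}^ku_j\,(w_j\cdot\tilde x)_+,$$

with all weights in $[-1,1]$ and the $w_j$ shared. Suppose $\pi^*$ is an interior point with $r$ units whose hyperplanes are distinct and cut the open cube, while its other units vanish on the cube. Counting parameters suggests $a=k$ and $b=k(d+1)$. The correct values are $a=r$ and $b=rd$.

Indeed, vanishing units occupy a set of positive measure. Matching $r$ directions and $nr$ output weights to within $\varepsilon$ therefore gives mass at least $c_n\varepsilon^{nr+rd}$.

Conversely, almost surely every exact fit has, for each true hyperplane, a unit with that hyperplane and a nonzero output weight in the first task. Choose one such unit for each hyperplane. The map from their directions and output weights to $(L^2)^n$ is $C^1$. Its derivative is injective, because a change of direction produces a jump across the hyperplane and a change of output weight produces a kink. The other units only translate this map. Fubini's theorem and compactness of the set of exact fits give mass $O(\varepsilon^{nr+rd})$.

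**The exceptional probability is needed.** Let $p=q=1$ and $\pi^*=1$. Observe a standard Gaussian vector shifted by

$$\big(u\max(\tfrac12,\pi),\ (\pi-\tfrac12)_+(1-\pi)\big),$$

with $u$ uniform. If every $u_i<\frac12$, all $\pi\le\frac12$ fit the tasks and the dimension is $n$. If some $u_i>\frac12$, only $\pi=1$ fits and the dimension is $n+1$. Thus (2) fails with probability $2^{-n}$.

**Tameness is needed.** Let $\pi=(t,v)\in[0,1]^2$, $u\in[0,\frac12]$ and $\pi^*=(0,0)$. Take the shift $(u^{1/t^2},v^{2/(2-t)})$, whose first coordinate is $0$ at $t=0$. Condition 1 of Definition 1 holds, and $a=0$. But the dimension is

$$\min_{0\le t\le1}\Big(nt^2+1-\frac t2\Big)=1-\frac1{16n},$$

which never stabilises.

## 4 Sampling Many Tasks and Many Examples

We now let $n$ grow, and specialise to a shared representation. Let $\phi_\pi:[0,1]^d\to\mathbb R^k$ be bounded, subanalytic in $(\pi,x)$, and Lipschitz in $\pi$ uniformly in $x$. The inputs have density $\asymp1$, and $\|\cdot\|$ is the corresponding $L^2$ norm. The hyper-prior is as before. Each task has output weights $u\sim N(0,I_k)$ and labels

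$$y=u\cdot\phi_\pi(x)+N(0,1).$$

The cost of not knowing the prior is

$$\mathcal B(n,m)=D_K\big(P_{Z^{(n,m)}|\pi^*}\,\|\,P_{Z^{(n,m)}}\big).$$

By the chain rule, this is exactly the amount by which $\mathbb EL_m(\theta^n)$ exceeds the loss of a learner who knows $\pi^*$.

Let $\mathcal V$ be the span of the coordinates of $\phi_{\pi^*}$. Suppose it has dimension $r\ge1$, and let $\xi=(\xi_1,\dots,\xi_r)$ be an orthonormal basis. Decompose

$$\phi_\pi=A\xi+g,$$

where $A$ is a $k\times r$ matrix and the coordinates of $g$ are orthogonal to $\mathcal V$. Write $\Gamma=A^\top A$, and let $\Gamma_*$ be its value at $\pi^*$, which is positive definite. Put $S=\Gamma-\Gamma_*$ and $h=A^\top g$. All these quantities are bounded and Lipschitz in $\pi$.

Here $S$ is the error in the weighting of the true features, $h$ is the error in their directions, and $g$ is everything the network computes outside their span.

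**Definition 2.** The *discrepancy* of $\pi$ at $m$ examples is

$$\Delta_m(\pi)=|S|^2+m\big(\|h\|^2+\mathbb E|g|^4\big)+m^2\|g\|^4.$$

Let $J(\pi)=D_K\big(N(0,\Gamma_*)\,\|\,N(0,\Gamma)\big)\in[0,\infty]$. Let $\Pi_0=\{\pi:\|g\|=0,\ J<\infty\}$ be the set of priors whose features span exactly $\mathcal V$. For $\pi\in\Pi_0$, put

$$\beta(\pi)=\lim_{\delta\to0}\operatorname{ord}P_\Pi\{\pi':|\pi'-\pi|<\delta,\ \|g_{\pi'}\|\le\varepsilon\}.$$

**Theorem 3.** *Fix any $\pi^*\in\Pi$.*

*(a) There are a constant $C_1$ and a continuous, positively homogeneous function $\Lambda$ on $[0,\infty)^2$, made of finitely many linear pieces with rational coefficients, such that uniformly over $m\ge2$ and $n\ge C_1\log m$,*

$$\mathcal B(n,m)=\Lambda(\log n,\log m)+O(\log\log nm).$$

*The same expansion holds for $-\log P_\Pi\{\Delta_m\le1/n\}$.*

*(b) In the same range, with the data $\mathbf z$ drawn under $\pi^*$,*

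$$\mathbb E\,P_\Pi\Big(\Delta_m>\frac{C\log nm}n\,\Big|\,\mathbf z\Big)=O\Big(\frac1{nm}\Big),$$

$$\mathbb E\,D_K\Big(P_\Pi\big(\cdot\mid\Delta_m\le\tfrac1n\big)\,\Big\|\,P_\Pi(\cdot\mid\mathbf z)\Big)=O(\log\log nm).$$

*(c) The function $\beta$ takes finitely many rational values in $[0,p]$. If $n\to\infty$ with $n=O(\log m)$, then*

$$\mathcal B(n,m)=\inf_{\pi\in\Pi_0}\Big\{nJ(\pi)+\frac{\beta(\pi)}2\log m\Big\}+o(\log m).$$

**Proof.** This is proved in section 7. ∎

Parts (a) and (c) together cover every way in which $n$ can tend to infinity with $m\ge2$. The first statement of (b) says that, up to logarithms, the posterior has

$$|S|\lesssim n^{-1/2},\qquad\|h\|\lesssim(nm)^{-1/2},\qquad\|g\|\lesssim n^{-1/4}m^{-1/2}.$$

The second says that it is spread over the region $\{\Delta_m\le1/n\}$ and does not collapse onto a much smaller part of it.

### 4.1 Examples

**Width is free for ReLU features.** Take the ReLU features and the true prior of section 3.1. For $n\ge C_1\log m$ and any $k\ge r$,

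$$\mathcal B(n,m)=\frac{rd}2\log nm+\frac r2\log n+O(\log\log nm).$$

For a lower bound on $P_\Pi\{\Delta_m\le1/n\}$, match $r$ directions to within $c(nm)^{-1/2}$ and $r$ scales to within $cn^{-1/2}$, and let the other units vanish.

For the upper bound, note that at a zero of $\Delta_2$ each unit either vanishes or is a positive multiple of a true unit, and every true unit occurs. Choose one copy of each. The derivative of $\Gamma$ in their scales is injective, and that of $h$ is zero. The derivative of $h$ in their directions is injective, since a function with a jump is not in $\mathcal V$. So $r$ linear functionals of $\Gamma$ and $rd$ of $h$ are local coordinates for these units. Both $\Gamma$ and $h$ are sums over units, so the other units only translate the coordinates. By compactness, the mass is $O(n^{-r/2}(nm)^{-rd/2})$.

**A transition at $n\asymp m$.** Let $\phi_\pi=(1+\pi)\xi_1+\pi^2\xi_2$, with $\xi_1,\xi_2$ orthonormal and $\pi^*=0$. Then $\Delta_m\asymp\pi^2+m\pi^4+m^2\pi^8$, so

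$$\Lambda(\log n,\log m)=\max\big\{\tfrac12\log n,\ \tfrac14\log nm\big\}.$$

**A transition at $n\asymp\log m$.** Take two ReLU units whose true weights both equal $w$, where $\max_i|w_i|=1$ and the hyperplane of $w$ cuts the open cube. On $\Pi_0$, we have $\beta=2d$ if both units are active and $\beta=d$ if one vanishes. A single unit supplies at most half the true variance, so in the second case the smallest $J$ is $(1-\log2)/2$. Part (c) gives

$$\mathcal B(n,m)=\min\Big\{d\log m,\ \frac d2\log m+\frac{1-\log2}2\,n\Big\}+o(\log m).$$

An incorrect prior is the cheaper choice until about $d\log m/(1-\log2)$ tasks have been seen. More examples per task delay this transition.

## 5 Conclusion

The $a+b/n$ law does not depend on counting parameters. In every tame model the bias has a fixed price, which is paid in full after finitely many tasks. For shared representations with Gaussian outputs, the price is determined along every path on which the number of tasks grows.

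The results have three limitations. They concern cumulative loss, and do not establish a rate for the loss on a single example. Their constants are not explicit in the architecture. Finally, Theorem 1 assumes bounded task-specific weights, while Theorem 3 assumes Gaussian output weights and noise. Whether a joint law holds for all tame models remains open.

## 6 Proof of Theorem 1

### 6.1 Preliminaries

We use the following facts.

**(F1)** The members of a subanalytic family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals [8]. Every subanalytic family of sets has finite VC dimension [15].

**(F2)** Let $f:X\times(0,1)\to[0,\infty)$ be subanalytic. For each $y\in X$, either $f(y,\varepsilon)=0$ for all small $\varepsilon$, or $f(y,\varepsilon)\sim c(y)\varepsilon^{s(y)}$ with $c(y)>0$. The exponent $s(y)$ takes finitely many values, all rational [8, 16]. In particular, it is a subanalytic function of $y$.

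Integrals of subanalytic functions need not be subanalytic, but they are so up to logarithms. Let $\psi(s)=s\log(e/s)$. This function is increasing and concave, and maps $[0,1]$ to itself. Write $\psi^j$ for its $j$-th iterate.

**Lemma 4.** *For subanalytic $f:X\times[0,1]^j\to[0,1]$ there is a subanalytic $\hat f:X\to[0,1]$, depending monotonically on $f$, with*

$$\hat f\le\int f\,dx\le\psi^j(\hat f)\le\hat f\,\log^j(e/\hat f).$$

**Proof.** For $j=1$, put $\hat f(y)=\sup_{0<t<1}t\,|\{x:f(y,x)>t\}|$. This is subanalytic by (F1). Markov's inequality gives the lower bound, and

$$\int f\,dx\le\int_0^1\min(1,\hat f/t)\,dt=\psi(\hat f).$$

For larger $j$, integrate one variable at a time and use Jensen's inequality. The last bound follows by induction from $\psi(s)\ge s$. ∎

We call $\hat f$ a *surrogate* for the integral. For every $\eta\in(0,1)$, the integral is at most $C_\eta\hat f^{1-\eta}$.

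**Lemma 5.** *Let $V:(0,1)^2\to[0,1]$ be subanalytic and let $b\ge0$ be rational. Suppose $\operatorname{ord}V(t,\cdot)\ge b$ for all small $t$. Then there are $\kappa,t_0>0$ such that $V(t,\varepsilon)\le t^{-\kappa}\varepsilon^b$ for all $t\le t_0$ and all $\varepsilon$.*

**Proof.** By (F2), $\sup_\varepsilon V(t,\varepsilon)\varepsilon^{-b}$ is finite for small $t$. It is subanalytic in $t$, so (F2) bounds it by a power of $1/t$. ∎

The next lemma is the usual prior mass and testing argument [9].

**Lemma 6.** *Let $(P_\omega)$, $\omega\in[0,1]^D$, be a dominated family with $\mathrm{TV}(P_\omega,P_{\omega'})\le N|\omega-\omega'|$. Let $\nu$ be a prior with density at least $c$, let $Q=\int P_\omega\,d\nu$, and let $P_*$ be a member of the family. Given $\ell\ge1$, put $\ell'=D(\ell+3)+\ell+1$. Let the far set $\mathcal F$ consist of those $\omega$ whose affinity with $P_*$ is at most $N^{-\ell'}$. The following hold once $N$ is large in terms of $D$ and $c$.*

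*(a) For any set $G$, $D_K(P_*\|Q)\le-\log\nu(G)+\sup_{\omega\in G}D_K(P_*\|P_\omega)$.*

*(b) There is an event $\mathcal A$ with $P_*(\mathcal A^c)\le N^{-\ell}$ and $P_\omega(\mathcal A)\le N^{-\ell}$ for all $\omega\in\mathcal F$. Consequently*

$$D_K(P_*\|Q)\ge-(1-N^{-\ell})\log\big(\nu(\mathcal F^c)+N^{-\ell}\big)-\log2.$$

*(c) If $\ell\ge2D+2$, the expected posterior mass of $\mathcal F$ under $P_*$ is at most $4/N$.*

**Proof.** (a) Restrict the mixture to $G$ and use convexity of $D_K$.

(b) Choose an $N^{-\ell-2}$-dense subset of $\mathcal F$ with at most $N^{D(\ell+3)}$ points. Let $\mathcal A$ be the event that $dP_*>dP_\omega$ at all of them. Both error probabilities of each comparison are at most the affinity. A union bound controls $P_*(\mathcal A^c)$, and the Lipschitz condition extends the bound on $P_\omega(\mathcal A)$ to all of $\mathcal F$. Now use the data processing bound, valid for any event,

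$$D_K(P_*\|Q)\ge-P_*(\mathcal A)\log Q(\mathcal A)-\log2. \tag{5}$$

(c) The ball of radius $N^{-2}$ about the true parameter has mass at least $2N^{-2D-1}$. The mixture over this ball is within $1/N$ of $P_*$ in total variation. Hence $dQ\ge N^{-2D-1}dP_*$, except with $P_*$-probability at most $2/N$. The expected posterior mass of $\mathcal F$ is therefore at most

$$\frac2N+P_*(\mathcal A^c)+N^{2D+1}\int_{\mathcal F}P_\omega(\mathcal A)\,d\nu\le\frac4N.\qquad∎$$

### 6.2 The main argument

Write $\theta_i=(\pi^*,v_i)$, and write $a(v)$ for $a(\pi^*,v)$. Constants in this subsection may depend on $n$ and $\eta$, except those in the bound on the probability of the event $\mathcal E$ in step 4.

**Step 1: reduction to subanalytic functions.** Let

$$F(\pi,v,\varepsilon)=\big|\{u:\Delta_H^{1/2}((\pi,u),(\pi^*,v))\le\varepsilon\}\big|,\qquad\mu(\varepsilon)=\int_\Pi\prod_{i=1}^nF(\pi,v_i,\varepsilon)\,d\pi.$$

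For product laws, $\Delta_H$ lies between the maximum and the sum of its values on the factors. Since all densities are $\asymp1$, the dimension we seek is $\operatorname{ord}\mu$. The Lipschitz condition gives $\mu(\varepsilon)\ge c\varepsilon^{p+nq}$.

By tameness and Lemma 4, there is a subanalytic $s$ with $s\le\Delta_H^{1/2}\le C_\eta s^{1-\eta}$ for all $\eta\in(0,1)$. Let $f(\pi,v,\varepsilon)$ be a surrogate for $|\{u:s((\pi,u),(\pi^*,v))\le\varepsilon\}|$. Then

$$f(\pi,v,\varepsilon)\le F(\pi,v,C_\eta\varepsilon^{1-\eta}),\qquad F(\pi,v,\varepsilon)\le C_\eta f(\pi,v,\varepsilon)^{1-\eta}. \tag{6}$$

By Lemma 4 and (F2), $\int\prod_if(\pi,v_i,\varepsilon)\,d\pi$ has an order. By (6) and Jensen's inequality, $\mu$ has the same order. Likewise $a(v)=\operatorname{ord}f(\pi^*,v,\cdot)$, so $a(v)$ takes finitely many rational values in $[0,q]$.

The function $\rho(\pi,v,\varepsilon)=f(\pi,v,\varepsilon)\,\varepsilon^{-a(v)}$ is thus subanalytic. Writing $\rho_i=\rho(\pi,v_i,\varepsilon)$, we have

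$$\dim_{P_{\Theta^n}}(\theta^n)-\sum_ia(v_i)=\operatorname{ord}\Psi,\qquad\Psi(\varepsilon)=\int_\Pi\prod_i\rho_i\,d\pi. \tag{7}$$

If $|\pi-\pi^*|\le\varepsilon/2L$, then $F(\pi,v,\varepsilon)\ge F(\pi^*,v,\varepsilon/2)$. Therefore

$$\operatorname{ord}\Psi\le p. \tag{8}$$

**Step 2: no prior beats the true one on average.** For all $\pi$ and $\varepsilon$,

$$\int_U\frac{F(\pi,v,\varepsilon)}{F(\pi^*,v,2\varepsilon)}\,dv\le1.$$

To see this, let $U_u$ be the set of $v$ with $(\pi^*,v)\in B_\varepsilon(\pi,u)$. The triangle inequality gives $F(\pi^*,v,2\varepsilon)\ge|U_u|$ for $v\in U_u$. Now exchange the integrals over $u$ and $v$.

Fix $\eta\in(0,1)$. Choose $\eta'\in(0,1)$ with $q\eta'<\eta$, and put $\varepsilon'=C_{\eta'}\varepsilon^{1-\eta'}$. The weight

$$\chi(v)=\min\Big\{1,\ \inf_{0<\varepsilon<1}\frac{\varepsilon^{a(v)-\eta}}{F(\pi^*,v,2\varepsilon')}\Big\}$$

is positive for every $v$, because the denominator has order $(1-\eta')a(v)>a(v)-\eta$. By (6),

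$$\int_U\chi(v)\,\rho(\pi,v,\varepsilon)\,dv\le\varepsilon^{-\eta}\qquad\text{for all }\pi\text{ and }\varepsilon. \tag{9}$$

Hence $\int\Psi(\varepsilon)\prod_i\chi(v_i)\,dv^n\le\varepsilon^{-n\eta}$. By Fatou's lemma, $\liminf_{\varepsilon\to0}\varepsilon^{n\eta}\Psi(\varepsilon)<\infty$ almost everywhere. Since $\operatorname{ord}\Psi$ exists and $\eta$ is arbitrary, $\operatorname{ord}\Psi\ge0$ almost surely.

**Step 3: construction of $b$.** Let $M(\pi,t,\varepsilon)$ be a surrogate for $|\{v:\rho(\pi,v,\varepsilon)<t\}|$. Put

$$G(\delta,t,\varepsilon)=\{\pi:M(\pi,t,\varepsilon)\le\delta\}.$$

This set grows as $t$ decreases and shrinks as $\delta$ decreases. Let $V(\delta,t,\varepsilon)$ be the maximum of $\varepsilon^{p+1}$ and a surrogate for $|G(\delta,t,\varepsilon)|$. Define

$$b=\lim_{\delta\to0}\,\lim_{t\to0}\,\operatorname{ord}V(\delta,t,\cdot). \tag{10}$$

The order is monotone in each variable and, by (F2), takes finitely many rational values. So both limits are attained: there is $\delta_0$ such that, for each $\delta\le\delta_0$, the order equals $b$ for all small $t$.

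Lemmas 4 and 5 now give $\kappa$ and $t_0$, independent of $n$ and $\eta$, such that

$$|G(\delta_0,t,\varepsilon)|\le C_\eta\,t^{-\kappa}\varepsilon^{(1-\eta)b}\qquad(t\le t_0). \tag{11}$$

**Step 4: the lower bound.** Fix an integer $j>\kappa$. Let $\mathcal E$ be the following event: for every $(\pi,t,\varepsilon)$ with $M(\pi,t,\varepsilon)>\delta_0$, at least $j$ of the numbers $\rho_i$ are less than $t$.

The sets $\{v:\rho(\pi,v,\varepsilon)<t\}$ form a subanalytic family, which has finite VC dimension. Those with $M>\delta_0$ have probability at least $c\delta_0$. The Vapnik–Chervonenkis inequality therefore gives $\Pr(\mathcal E^c)\le Ce^{-cn}$, with $C$ and $c$ independent of $n$. Note that this one event serves all scales $\varepsilon$.

Let $t_l=2^{-l}t_0$ and $G_l=G(\delta_0,t_l,\varepsilon)$. On $\mathcal E$, a prior outside every $G_l$ has some $\rho_i=0$ and contributes nothing to $\Psi$. For $l\ge1$ and $\pi\in G_l\setminus G_{l-1}$,

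$$1_{\mathcal E}\prod_i\chi(v_i)\rho_i\le t_{l-1}^{\,j}\sum_{I}\ \prod_{i\notin I}\chi(v_i)\rho_i,$$

where $I$ runs over the $j$-element subsets of $\{1,\dots,n\}$. By (9), the integral of the right side over $v^n$ is at most $2^nt_{l-1}^{\,j}\varepsilon^{-n\eta}$. On $G_0$ we use (9) directly. Integrating over $\pi$ and applying (11) gives

$$\int_{\mathcal E}\Psi(\varepsilon)\prod_i\chi(v_i)\,dv^n\le C\varepsilon^{(1-\eta)b-n\eta}\Big(1+\sum_{l\ge1}t_l^{\,j-\kappa}\Big).$$

The series converges because $j>\kappa$. Applying Fatou's lemma as in step 2 and letting $\eta\to0$, we obtain $\operatorname{ord}\Psi\ge b$ almost surely on $\mathcal E$.

For large $n$ the event $\mathcal E$ has positive probability, so (8) implies $b\le p$. In particular, the term $\varepsilon^{p+1}$ does not affect (10).

**Step 5: the upper bound.** Fix $n$ and $\delta\le\delta_0$. Choose $t$ so small that $G=G(\delta,t,\varepsilon)$ satisfies $\operatorname{ord}|G|=b$.

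For each $\pi\in G$, Lemma 4 shows that the probability of some $\rho_i$ being less than $t$ is at most $Cn\sqrt\delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-2Cn\sqrt\delta$, all the $\rho_i$ are at least $t$ on half of $G$. In that case $\Psi(\varepsilon)\ge t^n|G|/2$.

This holds for each small $\varepsilon$. Along a fixed sequence $\varepsilon\to0$, it therefore holds infinitely often with at least the same probability. So $\Pr(\operatorname{ord}\Psi\le b)\ge1-2Cn\sqrt\delta$. Letting $\delta\to0$ gives $\operatorname{ord}\Psi\le b$ almost surely. With (7), this proves the theorem. ∎

## 7 Proof of Theorem 3

### 7.1 The information in one task

Let $H_m(\pi)$ be the squared Hellinger distance between $P_{Z^{(1,m)}|\pi^*}$ and $P_{Z^{(1,m)}|\pi}$. Let $K_m(\pi)$ be their Kullback–Leibler divergence, taken in that order. The inequality $2\log x\le x$, applied to the eigenvalues of $\Gamma^{-1}\Gamma_*$, gives

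$$\operatorname{tr}(\Gamma^{-1}\Gamma_*)\le4J+2r. \tag{12}$$

**Lemma 7.** *The following hold uniformly in $\pi$ and $m\ge2$.*

*(a) $K_m\le C\Delta_m$ whenever $\Delta_m\le c$.*

*(b) $H_m\ge c\min(1,\Delta_m)$.*

*(c) $1-H_m/2\le C(m\|g\|^2)^{-1/4}$.*

*(d) $K_m\le J+Cm\|g\|^2(1+J)$ whenever $J<\infty$.*

**Proof.** Let $\boldsymbol\phi,\boldsymbol\xi,\mathbf g,\mathbf h$ be the matrices whose rows are the values of $\phi_\pi,\xi,g,h$ at the $m$ inputs. Given the inputs, the labels are centred Gaussian, with covariance $\Sigma=I+\boldsymbol\phi\boldsymbol\phi^\top$ under $\pi$ and $\Sigma_*=I+\boldsymbol\xi\Gamma_*\boldsymbol\xi^\top$ under $\pi^*$. Their difference is

$$\Sigma-\Sigma_*=\boldsymbol\xi S\boldsymbol\xi^\top+\boldsymbol\xi\mathbf h^\top+\mathbf h\boldsymbol\xi^\top+\mathbf g\mathbf g^\top. \tag{13}$$

Let $R=\Sigma_*^{-1/2}(\Sigma-\Sigma_*)\Sigma_*^{-1/2}$ have eigenvalues $\lambda_i$, and put $T=|R|^2$. The conditional Kullback–Leibler divergence is at most $\frac12\sum_i\lambda_i^2/(1+\lambda_i)$. The conditional affinity is

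$$\prod_i\Big(1-\frac{\lambda_i^2}{(2+\lambda_i)^2}\Big)^{1/4}. \tag{14}$$

It follows that $H_m\ge c\,\mathbb E\min(1,T)$.

Put $X=|\mathbf h|^2$, $Y=|\mathbf g|^2$ and $W=|S|^2+X+Y^2$. Since $\Sigma_*^{-1/2}\boldsymbol\xi$ has bounded norm, (13) gives $T\le CW$. Also

$$\mathbb EX=m\|h\|^2,\qquad\mathbb EY^2=m\,\mathbb E|g|^4+m(m-1)\|g\|^4,$$

so $\mathbb EW\asymp\Delta_m$. Boundedness gives $\mathbb EX^2\le(\mathbb EX)^2+C\,\mathbb EX$. Rosenthal's inequality gives $\mathbb EY^4\le C(m^4\|g\|^8+m\,\mathbb E|g|^8)$. Therefore

$$\mathbb E\,W(1+W)\le C\Delta_m\qquad\text{if }\Delta_m\le1. \tag{15}$$

*Part (a).* When $|S|$ is small, $\Gamma^{-1}$ is bounded. The identity $\boldsymbol\xi=(\boldsymbol\phi A-\mathbf h)\Gamma^{-1}$ then gives $\Sigma_*\preceq C(1+X)\Sigma$. Thus $1/(1+\lambda_i)\le C(1+X)$, and $K_m\le C\,\mathbb E\,W(1+W)$. Apply (15).

*Part (b).* First take $m=2$. Then $\Sigma_*$ and $T$ are bounded, so $H_2\ge c\,\mathbb E|\Sigma-\Sigma_*|^2$. The four terms of an off-diagonal entry of (13) are orthogonal in $L^2$, so that entry has second moment at least $|S|^2+2\|h\|^2$. A diagonal entry is $\xi^\top S\xi+2\xi\cdot h+|g|^2$, so the two entries together also control $\mathbb E|g|^4\ge\|g\|^4$. Since $H_m$ is nondecreasing in $m$,

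$$H_m\ge c\Delta_2\qquad(m\ge2). \tag{16}$$

This proves (b) for bounded $m$.

Now let $m$ be large and $\Delta_m\le1$. Let $\Omega$ be the event $\boldsymbol\xi^\top\boldsymbol\xi\succeq\frac m2I$. By Chebyshev's inequality it has probability $1-O(1/m)$, even conditionally on any two inputs. Let $P^\perp$ be the projection onto the orthogonal complement of the columns of $\boldsymbol\xi$. Then

$$P^\perp RP^\perp=P^\perp\mathbf g\mathbf g^\top P^\perp,\qquad RP^\perp=\Sigma_*^{-1/2}(\boldsymbol\xi\mathbf h^\top+\mathbf g\mathbf g^\top)P^\perp. \tag{17}$$

On $\Omega$ we have $\boldsymbol\xi^\top\Sigma_*^{-1}\boldsymbol\xi=\big(\Gamma_*+(\boldsymbol\xi^\top\boldsymbol\xi)^{-1}\big)^{-1}\succeq cI$. So (17) gives

$$|P^\perp\mathbf g|^2\le\sqrt{kT},\qquad|P^\perp\mathbf h|\le C(\sqrt T+Y).$$

Also on $\Omega$,

$$Y\le|P^\perp\mathbf g|^2+\frac2m|\boldsymbol\xi^\top\mathbf g|^2,\qquad X\le|P^\perp\mathbf h|^2+\frac2m|\boldsymbol\xi^\top\mathbf h|^2. \tag{18}$$

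Combining these inequalities,

$$1_\Omega(X+Y^2)\le C\Big(T+\frac{|\boldsymbol\xi^\top\mathbf g|^4}{m^2}+\frac{|\boldsymbol\xi^\top\mathbf h|^2}m\Big).$$

The entries of $\boldsymbol\xi^\top\mathbf g$ and $\boldsymbol\xi^\top\mathbf h$ are sums of independent centred variables. The last two terms therefore have expectation at most $C(\mathbb E|g|^4+\|h\|^2)\le C\Delta_2$. Each term of $X+Y^2$ involves at most two inputs, so the left side has expectation at least $\frac12\mathbb E(X+Y^2)$. Hence

$$\Delta_m\le C_2(\mathbb ET+\Delta_2)$$

for some constant $C_2$. If $\Delta_2\ge\Delta_m/2C_2$, use (16). Otherwise $\mathbb ET\ge\Delta_m/2C_2$, and the Cauchy–Schwarz inequality with (15) gives

$$\mathbb E\min(1,T)\ge\frac{(\mathbb ET)^2}{\mathbb E\,T(1+T)}\ge c\Delta_m.$$

Finally, suppose $\Delta_m>1$. If $\Delta_2>1$, use (16). Otherwise take the largest $m'<m$ with $\Delta_{m'}\le1$. Then $\Delta_{m'}\ge\frac14$, and $H_m\ge H_{m'}\ge c$.

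*Part (c).* We may assume $m\|g\|^2$ is large. By Chebyshev's and Markov's inequalities, outside an event of probability $C/(m\|g\|^2)$ we have $\Omega$, $Y\ge m\|g\|^2/2$ and $2|\boldsymbol\xi^\top\mathbf g|^2/m\le m\|g\|^2/4$. Then (17) and (18) give $\max_i\lambda_i\ge m\|g\|^2/4k$. The corresponding factor of (14) is at most $\sqrt2\,(1+\max_i\lambda_i)^{-1/4}$, and the other factors are at most $1$.

*Part (d).* Under $\pi$, the regression function is $\zeta\cdot\xi+u\cdot g$, where $\zeta=A^\top u\sim N(0,\Gamma)$. Under $\pi^*$, it is $\zeta\cdot\xi$ with $\zeta\sim N(0,\Gamma_*)$. In the latter model, adjoin a standard Gaussian $u$ conditioned on $A^\top u=\zeta$. The two laws of $u$ then have divergence $J$. The chain rule and data processing give

$$K_m\le J+\frac m2\|g\|^2\,\mathbb E|u|^2,\qquad\mathbb E|u|^2=k-r+\operatorname{tr}(\Gamma^{-1}\Gamma_*).$$

Now apply (12). ∎

### 7.2 The mass of priors with small discrepancy

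We need two further facts.

**(F3)** A compact subanalytic set of dimension $p$ is the image of a compact real analytic manifold of dimension $p$ under an analytic map [4, Theorem 0.1].

**(F4)** Finitely many nonzero analytic functions can be resolved simultaneously. That is, locally there is a proper analytic map, an isomorphism off null sets, after which each function and the Jacobian of the map are, in local coordinates, a monomial times a nonvanishing function. This is Hironaka's theorem; see [18, Chapter 2].

**Lemma 8.** *There are a function $\Lambda$ of the form described in Theorem 3(a) and a constant $x_0$ such that, for $x\ge x_0$ and $m\ge2$,*

$$-\log P_\Pi\{\Delta_m\le e^{-x}\}=\Lambda(x,\log m)+O\big(\log(x+\log m)\big).$$

**Proof.** Let $\mathcal K_\pi(x',x'')=\phi_\pi(x')\cdot\phi_\pi(x'')$, and put

$$D_0=\|\mathcal K_\pi-\mathcal K_{\pi^*}\|^2,\qquad D_2=\min_{A'}\|\phi_\pi-A'\xi\|^4,$$

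$$D_1=\min_{\mathcal K\in\mathcal V\otimes\mathcal V}\|\mathcal K_\pi-\mathcal K\|^2+\min_{A'}\mathbb E|\phi_\pi-A'\xi|^4.$$

The projection onto $\mathcal V$ is bounded on $L^4$. Together with the orthogonality used for (16), this gives

$$\Delta_m\asymp D_0+mD_1+m^2D_2.$$

All the minima may be taken over a fixed bounded set. Apply Lemma 4 to each integral and then take infima, using that $\psi$ is increasing. This produces subanalytic functions $\hat D_j:\Pi\to[0,1]$ with

$$c\hat D_j\le D_j\le C\hat D_j\log^C(e/\hat D_j).$$

It therefore suffices to find a continuous, homogeneous function $\lambda$, with finitely many rational linear pieces, such that

$$-\log\big|\{\hat D_j\le e^{-t_j},\ j=0,1,2\}\big|=\lambda(t)+O(\log|t|) \tag{19}$$

whenever all the $t_j$ are large. Such a function is Lipschitz, so the lemma follows with $\Lambda(x,y)=\lambda(x,x+y,x+2y)$. The sets in (19) have positive measure, because they contain a neighbourhood of $\pi^*$ in $\Pi$.

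Apply (F3) to the closure of the graph of $(\hat D_0,\hat D_1,\hat D_2)$. For almost every $\pi$, the closure has just one point above $\pi$, and that point has a bounded finite number of preimages. By the area formula, the volume in (19) is comparable to an integral over the manifold against the Jacobian of the map to $\Pi$.

Apply (F4) to this Jacobian and the three pulled-back functions. Discard components on which the Jacobian vanishes identically, and omit constraints whose function vanishes identically. In logarithmic coordinates, the volume then lies between constant multiples of finite sums of integrals

$$\int_{[0,\infty)^p}e^{-\gamma\cdot z}\,1\{\alpha_j\cdot z\ge t_j\pm C\text{ for all }j\}\,dz,$$

one for each chart. Here $\gamma$ has positive integer entries and the $\alpha_j$ have nonnegative integer entries.

A chart with some $\alpha_j=0$ contributes nothing once $t_j$ is large. For each remaining chart, let

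$$\lambda_0(t)=\min\{\gamma\cdot z:\ z\ge0,\ \alpha_j\cdot z\ge t_j\text{ for all }j\}.$$

By linear programming duality, $\lambda_0$ is a maximum of finitely many rational linear forms. The feasible set contains a translate of the positive orthant based at a minimiser, and is contained in $\{z\ge0:\gamma\cdot z\ge\lambda_0\}$. So the integral lies between $ce^{-\lambda_0(t)}$ and $C(1+\lambda_0(t))^pe^{-\lambda_0(t)}$. Taking $\lambda$ to be the minimum of $\lambda_0$ over these charts proves (19). ∎

### 7.3 Parts (a) and (b)

Apply Lemma 6 with $\omega=\pi$, $N=nm$ and $\ell=2p+2$. To check its hypothesis, use the same output weights under two priors. Pinsker's inequality then bounds total variation by $C\sqrt N\,|\pi-\pi'|$.

Let $G=\{\Delta_m\le1/n\}$. The Lipschitz condition gives $P_\Pi(G)\ge cN^{-p/2}$. Lemmas 6(a) and 7(a) give

$$\mathcal B(n,m)\le-\log P_\Pi(G)+C.$$

If $\pi\notin\mathcal F$, then $nH_m\le2\ell'\log N$. When $C_1$ is large, $\log N/n$ is small throughout the range $n\ge C_1\log m$. So Lemma 7(b) yields

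$$\mathcal F^c\subseteq\{\Delta_m\le C\log N/n\}.$$

Lemma 6(b) now gives

$$\mathcal B(n,m)\ge-\log P_\Pi\{\Delta_m\le C\log N/n\}-O(1).$$

By Lemma 8, both bounds equal $\Lambda(\log n,\log m)+O(\log\log N)$. This proves (a).

The first statement of (b) is Lemma 6(c). By Bayes' rule, the expected divergence in the second statement is

$$-\log P_\Pi(G)-\mathcal B(n,m)+n\int K_m\,dP_\Pi(\cdot\mid G).$$

This is $O(\log\log N)$ by (a) and Lemma 7(a). ∎

### 7.4 Part (c)

The construction of $\hat D_2$ gives a subanalytic function $\hat g$ with $\hat g\le\|g\|\le C_\eta\hat g^{1-\eta}$. Replacing $\|g\|$ by $\hat g$ does not change the orders that define $\beta$. By Lemma 4 and (F2), these orders take finitely many rational values, so the limit in $\delta$ is attained. The Lipschitz condition gives $\beta\le p$.

It follows that

$$\Phi(\tau)=\inf_{\pi\in\Pi_0}\{\tau J(\pi)+\beta(\pi)/2\}$$

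is a minimum of finitely many affine functions, and $\Phi\le p/2$. Passing to subsequences, it suffices to prove that $\mathcal B/\log m\to\Phi(\tau)$ whenever $n\to\infty$ and $n/\log m\to\tau\in[0,\infty)$. Fix a small $\eta>0$.

**Upper bound.** Given $\pi\in\Pi_0$, take a small ball about $\pi$ on which $J\le J(\pi)+\eta$. Its intersection with $\{\|g\|^2\le\eta/m\}$ has mass $m^{-\beta(\pi)/2+o(1)}$. Lemmas 6(a) and 7(d) give

$$\limsup\frac{\mathcal B}{\log m}\le\tau J(\pi)+\frac{\beta(\pi)}2+O(\eta).$$

Let $\eta\to0$, and then take the infimum over $\pi$.

**Lower bound.** Put $\varepsilon=m^{-(1-\eta)/2}$. By Lemma 7(c), a prior with $\|g\|>\varepsilon$ has $n$-task affinity at most $(Cm^{-\eta/4})^n$. Since $n\to\infty$, all such priors eventually belong to $\mathcal F$. Let $\mathcal A$ be the event of Lemma 6(b), with $N$ and $\ell$ as in section 7.3.

For task $i$, put $\zeta_i=A^\top u_i$ and $\hat\zeta_i=m^{-1}\sum_jy_{ij}\,\xi(x_{ij})$. Given $u_i$, the summands are independent and sub-Gaussian, with mean $\zeta_i$ and scale $O(1+|u_i|)$. Hence, uniformly in the prior generating the data, with probability at least $1-m^{-\ell}$,

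$$|\zeta_i|\le C\log m\quad\text{and}\quad|\hat\zeta_i-\zeta_i|\le m^{-1/3}\qquad\text{for all }i. \tag{20}$$

Let $\mathcal A'$ be the event

$$(1-\eta/2)\Gamma_*\preceq\frac1n\sum_i\hat\zeta_i\hat\zeta_i^\top\preceq(1+\eta/2)\Gamma_*.$$

Its probability under $\pi^*$ tends to $1$. For large $m$, $\mathcal A'$ and (20) together place $n^{-1}\sum_i\zeta_i\zeta_i^\top$ between $(1-\eta)\Gamma_*$ and $(1+\eta)\Gamma_*$. On that set, the log likelihood ratio of $N(0,\Gamma)^n$ to $N(0,\Gamma_*)^n$ is at most

$$-nJ+\frac{n\eta}2\big(\operatorname{tr}(\Gamma^{-1}\Gamma_*)+r\big)\le-n\big[(1-2\eta)J-2r\eta\big],$$

by (12). If $\Gamma$ is singular, the set has probability zero. Therefore

$$P_{Z^{(n,m)}}(\mathcal A\cap\mathcal A')\le2m^{-\ell}+\int_{\{\|g\|\le\varepsilon\}}e^{-n[(1-2\eta)J-2r\eta]}\,dP_\Pi. \tag{21}$$

By (5), it remains to bound this integral by $m^{-\Phi(\tau)+O(\eta)+o(1)}$. Let $\Pi_s=\{\|g\|=0,\ \det\Gamma=0\}$. This set is compact. It is also subanalytic, since it consists of those $\pi$ for which $\phi_\pi=A'\xi$ off a set with empty interior, for some $A'$ of rank less than $r$.

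*Suppose $\tau>0$.* Cover the compact set $\Pi_0\cup\Pi_s$ by finitely many open balls, chosen as follows. A ball centred at $\pi\in\Pi_0$ is so small that $J\ge J(\pi)-\eta$ on it and the order defining $\beta(\pi)$ is attained. A ball centred in $\Pi_s$ is so small that $J\ge1/\eta$ on it. For large $m$, these balls cover $\{\|g\|\le\varepsilon\}$.

A ball of the first kind contributes at most

$$m^{-(1-2\eta)(\tau J(\pi)+\beta(\pi)/2)+O(\eta)+o(1)}$$

to (21). For small $\eta$, a ball of the second kind contributes at most $m^{-\ell}$. This gives the required bound.

*Suppose $\tau=0$.* Put $b_0=\min\beta=2\Phi(0)$. For fixed $t>0$, compactness shows that the volume of

$$\{\pi:\operatorname{dist}(\pi,\Pi_s)\ge t,\ \hat g\le\varepsilon\}$$

has order at least $b_0$. The distance condition is omitted if $\Pi_s$ is empty. Apply Lemmas 4 and 5, and then take $t=(\log m)^{-2}$. This set contributes at most $m^{-(1-\eta)b_0/2+o(1)}$ to (21).

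Within distance $t$ of $\Pi_s$, the smallest eigenvalue of $\Gamma$ is at most $Ct$. By (12), $J\ge c\log^2m$ there, so that region contributes at most $m^{-\ell}$. The required bound holds in this case too.

Letting $\eta\to0$ completes the proof. ∎
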